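# The Functional LiNGAM Can Be Reversed at Every Truncation Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the causal order among random functions in the Functional Linear Non-Gaussian Acyclic Model (Func-LiNGAM). In practice, the order is estimated from the first $M$ principal component scores of each function. This paper shows that the truncation can reverse the order for all $M$ at once. For every compact operator $T$ of infinite rank, we construct non-Gaussian noises such that $f_2=Tf_1+h_2$ is identifiable, while for every $M$ the score vectors satisfy the reversed model exactly and violate the true one. The rank condition is sharp: if $T$ has finite rank, $Tf_1$ is non-Gaussian, and the noises are nondegenerate, then only finitely many levels are reversed. For a suitable one-to-one $T$, the reversal occurs even though no nonzero linear functional of the data is Gaussian. Finally, for $p$ functions, no rule that sees only the standardized scores has a worst-case success probability above $1/p!$.

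**Keywords:** Functional data, LiNGAM, functional principal component analysis, lower bounds

## 1. Introduction

In applications such as brain imaging, causes and effects are observed as curves. For scalar variables, the LiNGAM (Shimizu et al., 2006, 2011) selects the direction in which the regression residual is independent of the covariate. The Darmois–Skitovich theorem (Darmois, 1953; Skitovich, 1953) shows that this direction is unique for dependent non-Gaussian variables.

Yang and Suzuki (2022) carried the model over to Hilbert spaces. Their identifiability theorem concerns the whole functions. Their procedure, however, assumes a compact operator $T$ and replaces each function by $M$ coordinates. They show that the model survives truncation in the singular bases of $T$. Since $T$ is unknown, the procedure uses functional principal component analysis (FPCA) instead. Yang et al. (2024) refined it by testing independence between entire score vectors, and this is the version we study. We ask whether the identifiability theorem can be extended to the procedure, at least for large $M$.

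There are known reasons for caution. Zhou et al. (2023) and Roy et al. (2023) warn that the leading eigenfunctions need not capture the causal dependence. Measurement error can change what the LiNGAM finds (Zhang et al., 2018). In Gaussian and discrete models, causal conclusions can flip repeatedly as the sample grows (Kelly and Mayo-Wilson, 2010). Still, the truncation error tends to zero, so one might expect a fixed identifiable model to reveal its order once $M$ is large. We know of no earlier result that proves or refutes this expectation. We refute it.

Our contributions are as follows:

- For every compact $T$ of infinite rank, there is an identifiable model with non-Gaussian noises in which exactly one order fits the scores at each level. That order can be wrong for all $M$, and it can be prescribed separately for each $M\ge2$ (Theorem 4).
- If $T$ has finite rank, $Tf_1$ is non-Gaussian, and the noises are nondegenerate, then the wrong order fits at only finitely many levels (Theorem 5).
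- For a suitable one-to-one $T$ of trace class, all levels are reversed although every nonzero linear functional has a positive fourth cumulant (Theorem 7).
- A single array of standardized scores belongs to $p!$ identifiable models with $p!$ different orders (Theorem 9).

These are worst-case results: the noise distributions are constructed for the purpose.

Section 2 gives the background. Section 3 proves the results for two functions and applies them to the procedure. Section 4 treats $p$ functions, and Section 5 concludes.

## 2. Preliminaries

### 2.1 LiNGAM

Let $H_1,\dots,H_p$ be real, separable, infinite-dimensional Hilbert spaces. All random variables and random functions have mean zero and finite second moment.

We say that an order *fits* $f_1\in H_1,\dots,f_p\in H_p$ if each $f_i$ is a sum of bounded linear images of its predecessors and a noise $h_i$, where $h_1,\dots,h_p$ are independent. The order is *identifiable* if no other order fits. For example, $1\to2$ fits when

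$$f_1=h_1,\qquad f_2=Tf_1+h_2,\qquad h_1\perp\!\!\!\perp h_2. \tag{1}$$

We use the same terms for random vectors. Independence implies zero correlation, so the noises must be the least squares residuals. Consequently, if the coordinates of the vectors split into independent groups, an order fits if and only if it fits within each group.

We write $\chi(z)=\mathbb E e^{iz}$ for a real random variable $z$. The joint fourth cumulant $\kappa(z_1,z_2,z_3,z_4)$ is multilinear, and it is additive over sums of independent random vectors. We put $\kappa_4(z)=\kappa(z,z,z,z)$, which is zero for Gaussian $z$.

### 2.2 Hilbert Spaces

A compact $T:H_1\to H_2$ has singular triples $(s,u,v)$ with $s>0$, $Tu=sv$ and $T^*v=su$. The $u$'s and the $v$'s are orthonormal bases of $(\ker T)^\perp$ and $(\ker T^*)^\perp$. We need the following form of the bidiagonalization of Golub and Kahan (1965).

**Proposition 1** *Let $(s_n,u_n,v_n)$, $n\ge1$, be singular triples with distinct $s_n$. The closed spans of $\{u_n\}$ and $\{v_n\}$ have orthonormal bases $\{\phi_k\}$ and $\{\psi_k\}$ such that*

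$$T\phi_k=a_k\psi_k+b_k\psi_{k-1}, \tag{2}$$

*where $a_k>0$, $b_1=0$, $b_k>0$ for $k\ge2$, and $a_k,b_k\to0$.*

Proof. Put $u=\sum_n2^{-n}u_n$. Each $s_n^2$ is isolated in the compact set $\{0,s_1^2,s_2^2,\dots\}$. By polynomial approximation, the vectors $(T^*T)^ku$, $k\ge0$, have the same closed span as $\{u_n\}$. They are also linearly independent. Apply the Gram–Schmidt process to them to obtain $\{\phi_k\}$, and to their images under $T$ to obtain $\{\psi_k\}$.

Then $T\phi_k\in\mathrm{span}(\psi_1,\dots,\psi_k)$ and $T^*\psi_k\in\mathrm{span}(\phi_1,\dots,\phi_{k+1})$, with a positive last coefficient in both cases. This gives (2). Compactness gives $\|T\phi_k\|\to0$. □

### 2.3 Random Functions

We call a noise *nondegenerate* if its covariance operator is one-to-one. We call a model *regular* if all noises are nondegenerate and the covariance operator of each $f_i$ has distinct eigenvalues. The eigenfunctions $e_{i,1},e_{i,2},\dots$, listed by decreasing eigenvalue, then form a basis that is unique up to signs. We refer to $k$ as the *position* of $e_{i,k}$.

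The FPCA replaces $f_i$ by the score vector

$$f_i^M=(\langle f_i,e_{i,1}\rangle,\dots,\langle f_i,e_{i,M}\rangle).$$

An order *fits at level $M$* if it fits $f_1^M,\dots,f_p^M$. The *standardized scores* are the scores divided by their standard deviations.

Let $K$ be a separable Hilbert space with a unit vector $\nu$. Complete $\nu$ to an orthonormal basis. Map $\nu$ to a uniform variable on $[-\sqrt3,\sqrt3]$ and the other basis vectors to standard Gaussian variables, all independent. This defines a linear isometry $J:K\to L^2(\Omega)$. The next statement is an elementary case of the Darmois–Skitovich theorem.

**Proposition 2** *For subspaces $E,F\subset K$, we have $J(E)\perp\!\!\!\perp J(F)$ if and only if $E\perp F$ and $\nu$ is orthogonal to at least one of $E,F$.*

Proof. Sufficiency follows from

$$\chi(Jg)=\exp\{-(\|g\|^2-\langle g,\nu\rangle^2)/2\}\;\chi(\langle g,\nu\rangle J\nu).$$

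Conversely, for $g\in E$ and $g'\in F$, independence makes both $\langle g,g'\rangle$ and $\kappa(Jg,Jg,Jg',Jg')=-\frac65\langle g,\nu\rangle^2\langle g',\nu\rangle^2$ vanish. □

## 3. Truncated Functional LiNGAM

### 3.1 Interlaced Increments

Divide a bounded interval, from left to right, into intervals $I_1,I_2,\dots$ of positive lengths $\omega_1,\omega_2,\dots$, and put $I_0=\emptyset$. Let $K$ be the $L^2$ space of the whole interval, and let $\nu$ be the normalized constant function. Define

$$X_k=J1_{I_{2k-2}\cup I_{2k-1}},\qquad Y_k=J1_{I_{2k-1}\cup I_{2k}}. \tag{3}$$

These are increments, over two interlaced partitions, of a Brownian bridge with a random endpoint (see Baudoin, 2002, for such processes). Each of the two sequences is uncorrelated. We show that the sequence observed further to the right always appears to be the cause.

**Lemma 3**

(i) *For $m,n\ge1$, exactly one order fits $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$. It is $Y\to X$ if $m\le n$, and $X\to Y$ if $m>n$.*

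(ii) *The residuals of either infinite sequence on the closed span of the other are independent of that span.*

(iii) *The two closed spans meet only in the multiples of $\sum_kX_k=\sum_kY_k$.*

Proof. (i) Let $E$ and $F$ be spanned by the indicators that define $X$ and $Y$. Neither is orthogonal to $\nu$. By Proposition 2, an order fits if and only if all the corresponding residual functions have integral zero.

Let $g_E\in E$ and $g_F\in F$ be the indicators of $I_1\cup\dots\cup I_{2m-1}$ and $I_1\cup\dots\cup I_{2n}$. Suppose that $m\le n$. The residual of any $g\in E$ on $F$ vanishes outside the support of $g_F$ and is orthogonal to $g_F$, so its integral is zero. On the other hand, the residual of $g_F$ on $E$ is $g_F-g_E$, whose integral is positive. If $m>n$, exchange $E$ and $F$.

(ii) Both closed spans contain $J\nu$, so the residual functions are orthogonal to $\nu$.

(iii) A function that is constant on every $I_j\cup I_{j+1}$ is constant. □

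### 3.2 Operators of Infinite Rank

We now derive the main theorem. The choice $S=\{1,2,\dots\}$ reverses every level.

**Theorem 4** *Let $T:H_1\to H_2$ be compact and of infinite rank, and let $S$ be any set of positive integers that contains $1$. There is a regular model (1) with the following properties.*

(a) *$h_1$, $h_2$ and $Tf_1$ are non-Gaussian. Each noise is the sum of a Gaussian random function and an independent bounded one.*

(b) *The order $1\to2$ is identifiable.*

(c) *Exactly one order fits at level $M$. It is $2\to1$ if $M\in S$, and $1\to2$ otherwise.*

Proof. The operator has infinitely many distinct singular values. We can therefore divide its singular triples into three infinite families, the first two of which have distinct singular values. We build one independent part of the model on each family. The first part decides which order fits, the second makes $h_2$ non-Gaussian, and the third completes the bases.

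*Step 1: positions.* Put $m(1)=n(1)=1$. To pass from $M-1$ to $M$:

- add one to $m$ only, if $M-1\in S$ and $M\notin S$;
- add one to $n$ only, if $M-1\notin S$ and $M\in S$;
- otherwise, add one to both if $M$ is even, and to neither if $M$ is odd.

Then

$$m(M)-n(M)=\begin{cases}0,&M\in S,\\ 1,&M\notin S.\end{cases} \tag{4}$$

Each of $m,n$ increases infinitely often and pauses infinitely often. Indeed, either both of the first two cases occur infinitely often, or the third applies for all large $M$. Let $i_k$ be the least $M$ with $m(M)=k$, and $j_k$ the least $M$ with $n(M)=k$.

*Step 2: the first part.* Apply Proposition 1 to the first family and put $c_k=a_k+b_k$. For numbers $\alpha_k>0$, set

$$\omega_{2k-2}=\alpha_kb_kc_k,\qquad \omega_{2k-1}=\alpha_ka_kc_k,\qquad \beta_k=\omega_{2k-1}+\omega_{2k}.$$

Choose $\alpha_1>\alpha_2>\cdots$ successively so small that $\omega_{2k}+\omega_{2k+1}\le\omega_{2k-1}/2$ and $\sum_k(i_{k+1}\alpha_k+j_{k+1}\beta_k)<\infty$. Then $\beta_{k+1}\le\frac34\omega_{2k-1}<\beta_k$. By interpolation, there are strictly decreasing, summable, positive sequences $\{\lambda_i\}$ and $\{\mu_j\}$ with $\lambda_{i_k}=\alpha_k$ and $\mu_{j_k}=\beta_k$. They will be the eigenvalues of $f_1$ and $f_2$.

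Using (3), define

$$F_1=\sum_k\frac{X_k}{c_k}\phi_k,\qquad F_2=\sum_kY_k\psi_k.$$

The coordinates of each function are uncorrelated, with variances $\alpha_k$ and $\beta_k$. Moreover,

$$\langle TF_1,\psi_l\rangle=\frac{a_l}{c_l}X_l+\frac{b_{l+1}}{c_{l+1}}X_{l+1}
=\frac{\omega_{2l-1}}{\mathbb EX_l^2}X_l+\frac{\omega_{2l}}{\mathbb EX_{l+1}^2}X_{l+1}$$

is the projection of $Y_l$ on the closed span of $\{X_k\}$. By Lemma 3(ii), $F_2-TF_1\perp\!\!\!\perp F_1$.

If $\langle F_2-TF_1,\sum_lv_l\psi_l\rangle=0$ for some $(v_l)\in\ell^2$, then all $v_l$ are equal by Lemma 3(iii), so they vanish. Hence this noise is nondegenerate on the closed span of $\{\psi_l\}$. The variables $X_1$ and $\langle TF_1,\psi_1\rangle$ are images under $J$ of functions with positive integral, so they are non-Gaussian.

*Step 3: the second part.* Applying Proposition 1 to $T^*$ and the second family, we obtain bases with

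$$T\phi'_k=a'_k\psi'_k+b'_{k+1}\psi'_{k+1}.$$

Define $w_1=1$ and $a'_kw_k+b'_{k+1}w_{k+1}=0$. Give the $\psi'_l$ unused positions $j'_1<j'_2<\cdots$ so large that $\beta'_l=\mu_{j'_l}$ satisfies $\sum_l\beta'_lw_l^2<\infty$. Then give the $\phi'_k$ distinct unused positions $i'_k\ge j'_{k+1}$ so large that $\alpha'_k=\lambda_{i'_k}$ satisfies $9\|T\|^2\alpha'_k\le\beta'_{k+1}$. Leave infinitely many positions unused in each space.

The matrix $C_{kl}=\sqrt{\alpha'_k/\beta'_l}\,\langle T\phi'_k,\psi'_l\rangle$ has two nonzero diagonals, with entries at most $1/3$. Thus $\|C\|\le2/3$. With the standard basis $\{e_k\}$ of $\ell^2$, define in $\ell^2\oplus\ell^2$

$$x_k=(C^*e_k,\,(I-CC^*)^{1/2}e_k),\qquad y_l=(e_l,0),\qquad \nu'\propto\sum_l\sqrt{\beta'_l}\,w_ly_l,$$

where $\|\nu'\|=1$. Both sequences are orthonormal, and $\langle x_k,y_l\rangle=C_{kl}$. The recursion for $w$ gives $x_k\perp\nu'$ for all $k$.

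Let $J'$ be an isometry as in Section 2.3 for $\nu'$, independent of $J$, and put

$$F'_1=\sum_k\sqrt{\alpha'_k}\,(J'x_k)\phi'_k,\qquad F'_2=\sum_l\sqrt{\beta'_l}\,(J'y_l)\psi'_l.$$

By the definition of $C$, each coordinate of $TF'_1$ is the projection of the corresponding coordinate of $F'_2$ on the closed span of $\{J'x_k\}$. Proposition 2 gives $F'_2-TF'_1\perp\!\!\!\perp F'_1$. This noise is nondegenerate on its subspace because $\|C\|<1$, and it is non-Gaussian because $w_1\ne0$.

Both orders fit this part at every level. The order $1\to2$ fits because $x_k\perp\nu'$. For $2\to1$, note that whenever $x_k$ is retained, so are $y_k$ and $y_{k+1}$. The residual of $x_k$ is then orthogonal to all $y_l$, and hence to $\nu'$.

*Step 4: the third part.* It remains to place the third family and orthonormal bases of $\ker T$ and $\ker T^*$. We give each triple $(s,u,v)$ a position $i$ for $u$ and a position $j$ for $v$ such that

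$$s^2\lambda_i<\mu_j. \tag{5}$$

To this end, enumerate these objects and repeat three moves.

1. Give the first unplaced triple any unused $j$, and an unused $i$ large enough for (5).
2. Give the smallest unused $i$ and $j$ to an unplaced triple whose $s$ is small enough for (5). One exists by compactness.
3. Give unused positions to the first unplaced basis vectors of $\ker T$ and $\ker T^*$, if there are any.

Every object is eventually placed, and every position is eventually used. In these directions, let the coordinates of $h_1,h_2$ be independent Gaussian variables. Their variances are $\lambda_i$ in $H_1$, $\mu_j-s^2\lambda_i$ along the vectors $v$, and $\mu_j$ in $\ker T^*$. This part is Gaussian, so both orders fit it at every level.

*Step 5: the sum.* Let $f_1,f_2$ be the sums of the three independent parts. They form a regular model (1) with eigenvalues $\{\lambda_i\}$ and $\{\mu_j\}$, and (a) holds. At level $M$, the first part contributes $X_1,\dots,X_{m(M)}$ and $Y_1,\dots,Y_{n(M)}$, up to scale. Lemma 3(i) and (4) give (c).

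Finally, suppose that $f_1-Bf_2\perp\!\!\!\perp f_2$ for a bounded $B$. Taking covariances with $Y_l$ gives $\mathbb E[X_kY_l]=c_k\beta_l\langle B\psi_l,\phi_k\rangle$. Therefore

$$c_l\langle B\psi_l,\phi_l\rangle+c_{l+1}\langle B\psi_l,\phi_{l+1}\rangle=\frac{\omega_{2l-1}+\omega_{2l}}{\beta_l}=1,$$

which contradicts $c_l\to0$. This proves (b). □

When $T$ is also one-to-one, these models satisfy the assumptions of both Theorems 6 and 8 of Yang and Suzuki (2022), where "invertible" is defined as one-to-one. Our proof of (b) does not use those theorems.

**Example.** The first part alone gives an explicit model with polynomially decaying eigenvalues. Let $\{\phi_k\},\{\psi_k\}$ be any orthonormal bases of $H_1,H_2$. Take $\omega_1=1$ and $\omega_{2k-2}=\omega_{2k-1}=2k^{-4}$ for $k\ge2$, and put

$$f_1=X_1\phi_1+\sum_{k\ge2}\frac k2X_k\phi_k,\qquad f_2=\sum_{k\ge1}Y_k\psi_k.$$

The eigenvalues are $k^{-2}$ for $f_1$ and of order $k^{-4}$ for $f_2$. By Steps 2 and 5, model (1) holds and is identifiable, with a Gaussian $h_2$ and the one-to-one Hilbert–Schmidt operator

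$$T\phi_1=\psi_1,\qquad T\phi_k=(\psi_k+\psi_{k-1})/k\quad(k\ge2).$$

Every score is non-Gaussian. At every level, only $2\to1$ fits, and its coefficient matrix is triangular and invertible.

### 3.3 Operators of Finite Rank

We next show that infinite rank is necessary.

**Theorem 5** *In model (1), suppose that the noises are nondegenerate, $T$ has finite rank, and $Tf_1$ is non-Gaussian. Then, for any fixed choice of eigenbases, $2\to1$ fits at only finitely many levels.*

Proof. In $L^2(\Omega)$, let $\mathcal X_M,\mathcal Y_M$ be spanned by the first $M$ scores of $f_1,f_2$, and let $\mathcal X,\mathcal Y$ be the closed spans of all their scores. Let $P,Q,Q_M$ be the orthogonal projections on $\mathcal X,\mathcal Y,\mathcal Y_M$. By (1), $(I-P)\mathcal Y\perp\!\!\!\perp\mathcal X$, and

$$\mathcal F:=P\mathcal Y=\{\langle Tf_1,v\rangle:v\in H_2\}$$

is finite-dimensional. An element of $\mathcal X$ is orthogonal to $\mathcal Y$ exactly when it is orthogonal to $\mathcal F$. Hence $Q$ is one-to-one on $\mathcal F$, and $Q\mathcal X=Q\mathcal F$.

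Suppose that $(I-Q_M)\mathcal X_M\perp\!\!\!\perp\mathcal Y_M$ for infinitely many $M$. Independence is preserved by $L^2$ limits, so

$$(I-Q)\mathcal X\perp\!\!\!\perp\mathcal Y. \tag{6}$$

Fix such an $M$ so large that $Q\mathcal X_M=Q\mathcal F$ and $Q_M$ is one-to-one on $\mathcal F$. Choose a linear map $L:\mathcal F\to\mathcal X_M$ with $QLu=Qu$. For $u\in\mathcal F$ and $y\in\mathcal Y_M$, the independence of $(I-Q_M)Lu$ and $y$, together with (6), gives

$$\chi((I-Q)Lu)\,\chi((Q-Q_M)u+y)=\chi((I-Q)Lu)\,\chi((Q-Q_M)u)\,\chi(y).$$

For small $u$, the first factor is nonzero. Cancel it, multiply by $\chi((I-Q)u)$, and use (6) again. We obtain

$$\chi(u-Q_Mu+y)=\chi(u-Q_Mu)\,\chi(y). \tag{7}$$

On $\mathcal F$, write $Q_M=G+N$ with $G=PQ_M$ and $N=(I-P)Q_M$. Then $G$ maps $\mathcal F$ to itself, and

$$\langle Gu,u\rangle=\|Q_Mu\|^2,\qquad \langle(I-G)u,u\rangle=\|u-Q_Mu\|^2.$$

Since $h_2$ is nondegenerate, $\mathcal F\cap\mathcal Y_M=\{0\}$. Thus both $G$ and $I-G$ are invertible.

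Put $\ell=\log\chi$, which is twice continuously differentiable near zero on finite-dimensional subspaces. Taking $y=Q_Mv$ in (7), we have for small $u,v\in\mathcal F$

$$\ell((I-G)u+Gv)+\ell(N(v-u))=\ell(u-Q_Mu)+\ell(Q_Mv).$$

Differentiate in $u$ along $a$ and in $v$ along $b$, and set $v=u$:

$$\ell''(u)[(I-G)a,Gb]=\ell''(0)[Na,Nb].$$

Hence $\ell$ is quadratic near zero on $\mathcal F$. A characteristic function that is Gaussian near zero is Gaussian everywhere, so $Tf_1$ is Gaussian. This is a contradiction. □

Thus, among regular models with compact $T$ and non-Gaussian $Tf_1$, an operator allows reversal at all levels if and only if its rank is infinite. Theorem 5 does not assert that the true order fits at large levels.

### 3.4 Noises without Gaussian Directions

The noises in Theorem 4 are Gaussian in many directions. One might hope that a stronger non-Gaussianity assumption rescues the procedure. We show that even non-Gaussianity in every direction does not.

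We call a positive density $q$ on $\mathbb R^d$ *tame* if, for some $r,C>0$, it extends holomorphically to $\{|\mathrm{Im}\,z|<r\}$ and

$$|q(x+z)|\le Cq(x)\qquad(x\in\mathbb R^d,\ z\in\mathbb C^d,\ |z|<r).$$

Tameness is preserved by products of independent blocks and by invertible linear maps. The hyperbolic secant density $1/(2\cosh(\pi x/2))$ is tame, since $\cosh(a+z)/\cosh a=\cosh z+\tanh a\sinh z$. It has characteristic function $1/\cosh t$, variance $1$, and fourth cumulant $2$. The next lemma uses the classical device of undoing a convolution with this density by an imaginary shift.

**Lemma 6** *Let $\Phi$ be the characteristic function of a tame density $q$ on $\mathbb R^d$, and let $\theta\in\mathbb R^d$. For all small $\delta>0$, and then all small $\epsilon>0$,*

$$\Phi(t)\,\frac{\cosh(\delta\theta\cdot t)\cosh(\epsilon\tau)}{\cosh(\tau+\delta\theta\cdot t)},\qquad(t,\tau)\in\mathbb R^{d+1},$$

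*is the characteristic function of a tame density whose first $d$ coordinates have density $q$.*

Proof. For small $v\in\mathbb R^d$, put $q_v(x)=\frac12\{q(x+iv)+q(x-iv)\}$, which is real. Cauchy's estimates give $|q_v-q|\le C'|v|q$. Hence $q_v\ge q/2$ for small $v$, and $q_v$ satisfies the tameness bound with $r/2$ and $2C$. Shifting the contour shows that its Fourier transform is $\Phi(t)\cosh(v\cdot t)$. In particular, $q_v$ is a tame probability density.

Take $v=\delta\theta$, adjoin an independent hyperbolic secant coordinate, and apply the map $(x,y)\mapsto(x+\delta\theta y,y)$. Then apply the same operation in $\mathbb R^{d+1}$ with $v=(0,\epsilon)$. This gives the formula, and setting $\tau=0$ gives the marginal. □

**Theorem 7** *There is a regular model (1), with $T$ one-to-one and of trace class, that has the following properties.*

(a) *$\kappa_4(\langle f_1,u\rangle+\langle f_2,v\rangle)>0$ for all $(u,v)\ne(0,0)$.*

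(b) *The order $1\to2$ is identifiable.*

(c) *At every level, $2\to1$ fits and $1\to2$ does not.*

Proof. We build $f_1$ from variables $\zeta_1,\zeta_2,\dots$, whose joint law is defined recursively. We build $h_2$ from independent hyperbolic secant variables $\rho_1,\rho_2,\dots$, which are independent of all $\zeta_j$. The dependence among the $\zeta_j$ will exactly cancel the dependence that $h_2$ creates in the reversed regression.

*Step 1: a schedule.* Stage $M$ creates the indices $2M-1$ and $2M$, and retires one index $r(M)<2M$. If $M$ is odd, $r(M)=2M-1$. If $M$ is even, $r(M)$ is the smallest index not yet retired. An index is *active* from its creation until it is retired. Every index is eventually retired, and we write $M^+$ for the stage that retires $2M$.

Choose disjoint infinite sets $O_1,O_2,\dots$ of odd numbers with $t_l:=\min O_l>l^+$. Put $K_l=2^{t_l+1}$.

*Step 2: the variables.* For positive numbers $\delta_M,\epsilon_M$ chosen below, write

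$$\sigma_{2M-1}=\zeta_{2M-1},\qquad \sigma_{2M}=\zeta_{2M}+\epsilon_M\rho_M,$$

$$V_M=\sigma_{r(M)}-\delta_M\sigma_{2M},\qquad W_M=\zeta_{r(M)}-\delta_M\zeta_{2M}.$$

After stage $M$, the span of $\zeta_1,\dots,\zeta_{2M},\rho_1,\dots,\rho_M$ has the basis

$$\mathcal B_M=\{V_1,\dots,V_M\}\cup\{\rho_1,\dots,\rho_M\}\cup\{\sigma_j:j\text{ active}\}.$$

We maintain two properties.

- (P1) Each active $\sigma_j$ is independent of the collection of the other members of $\mathcal B_M$, where $\rho_{j/2}$ is omitted if $j$ is even.
- (P2) The $\zeta_j$ defined so far have a tame joint density, and every nonzero $z=\sum_jc_j\zeta_j$ satisfies

$$\tfrac12\sum_jc_j^2<\mathbb Ez^2<2\sum_jc_j^2,\qquad \sum_jc_j^4<\kappa_4(z)<3\sum_jc_j^4.$$

At stage $M$, first adjoin an independent hyperbolic secant variable $\zeta_{2M-1}$. This preserves both properties. For $v$ in the span of $\mathcal B_{M-1}\cup\{\sigma_{2M-1}\}$, let $\theta(v)$ be the coefficient of $\sigma_{r(M)}$. This linear form vanishes on the $\rho_l$, so it depends only on the coefficients of the $\zeta_j$ in $v$.

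Lemma 6 lets us adjoin $\zeta_{2M}$ so that

$$\chi(v+\tau\zeta_{2M}+\tau'\rho_M)=\chi(v)\,\frac{\cosh(\delta_M\theta(v))\cosh(\epsilon_M\tau)}{\cosh(\tau+\delta_M\theta(v))\cosh\tau'}. \tag{8}$$

As $\delta_M,\epsilon_M\to0$, the cumulants converge to those obtained with an independent hyperbolic secant $\zeta_{2M}$. By compactness of the unit sphere, (P2) persists for small $\delta_M,\epsilon_M$. We also require

$$\delta_M\le1/(2K_{M^+}). \tag{9}$$

We check (P1). If $j<2M$ remains active, then $\theta(\sigma_j)=0$, so the fraction in (8) does not involve the coefficient of $\sigma_j$. The previous independence therefore persists when $\zeta_{2M}$ and $\rho_M$ are added to the other variables. For the index $2M$, (8) gives

$$\chi\big(v-\delta_M\theta(v)\sigma_{2M}+s\sigma_{2M}\big)=\chi(v)\cosh(\delta_M\theta(v))/\cosh s.$$

Thus $\sigma_{2M}$ is independent of the collection of all $v-\delta_M\theta(v)\sigma_{2M}$. This collection contains every member of $\mathcal B_M$ except $\sigma_{2M}$ and $\rho_M$, which proves (P1).

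The laws are consistent, so Kolmogorov's theorem gives the infinite sequence. By (P2), each element of the closed span of all $\zeta_j,\rho_l$ is a series with square-summable coefficients, and the series converges in $L^4$. Passing to the limit in (P2), we obtain

$$\kappa_4(z)>0\quad\text{for every nonzero }z\text{ in this closed span}. \tag{10}$$

*Step 3: the reversed model.* If $M\in O_l$, put $U_M=W_l$ and $\eta_M=2^{-M'}$, where $M'$ is the next element of $O_l$. For all other $M$, put $U_M=0$ and $\eta_M=1$. In place of (3), we now define

$$X_M=U_M+\eta_M\zeta_{2M-1},\qquad Y_M=U_M+\eta_MV_M.$$

Let $\mathcal V_M$ be spanned by $V_1,\dots,V_M$ and the $\rho_l$ with $l^+\le M$. By (P1), the active $\sigma_j$ are jointly independent of $\mathcal V_M$. The difference $W_l-V_l$ involves only $\rho_l$ and, when $r(l)$ is even, $\rho_{r(l)/2}$. Hence $W_l\in\mathcal V_M$ whenever $l^+\le M$. It follows that $Y_1,\dots,Y_M\in\mathcal V_M$.

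By induction, each of $X_1,\dots,X_M$ is a linear combination of $Y_1,\dots,Y_M$ and the active $\sigma_j$. Indeed, at an odd stage $X_M=Y_M+\eta_M\delta_M\sigma_{2M}$, and no older index is retired. At an even stage $X_M=\sigma_{2M-1}$, and the retired variable is $\sigma_{r(M)}=Y_M+\delta_M\sigma_{2M}$. We conclude that

$$(Y_1,\dots,Y_M)\to(X_1,\dots,X_M)\ \text{ fits for every }M. \tag{11}$$

*Step 4: the true model.* The variable $X_M$ is the first $X$ to involve $\zeta_{2M-1}$, and $Y_M$ is the first $Y$ to involve $\rho_M$. So each sequence is linearly independent. Let $\{x_k\}$ and $\{y_l\}$ be their Gram–Schmidt orthonormalizations. With orthonormal bases $\{\phi_k\}$ of $H_1$ and $\{\psi_l\}$ of $H_2$, put

$$f_1=\sum_k2^{-k/2}x_k\phi_k.$$

An element $z$ of the closed span of $\{x_k\}$ equals $\langle f_1,g\rangle$ for some $g\in H_1$ exactly when $\|z\|_*^2:=\sum_k2^k(\mathbb Ezx_k)^2$ is finite. In that case $\|g\|=\|z\|_*$.

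For $k\ge t_l$, choose $M\in O_l$ with $M\le k<M'$. The $L^2$ distance from $W_l$ to $X_M$ is $\eta_M\le2^{-k}$. Hence $W_l$ lies in the closed span of $\{x_k\}$, and $|\mathbb EW_lx_{k+1}|\le2^{-k}$. Since $\mathbb EW_l^2\le4$,

$$\|W_l\|_*^2\le4\cdot2^{t_l}+\sum_{k\ge t_l}2^{k+1}4^{-k}\le K_l^2.$$

Given $j$, let $M_1$ be the stage that retires $j$, and put $M_{i+1}=M_i^+$. Then, in $L^2$,

$$\zeta_j=W_{M_1}+\delta_{M_1}W_{M_2}+\delta_{M_1}\delta_{M_2}W_{M_3}+\cdots.$$

By (9), the series also converges in $\|\cdot\|_*$. Each $x_k$ is a finite combination of the $\zeta_j$, so the $W_l$ span a dense subspace for $\|\cdot\|_*$.

The $\zeta$-part of $Y_M$ is $U_M+\eta_MW_M$, and these parts have the same span as $\{W_l\}$. We can therefore write

$$y_l=\langle f_1,g_l\rangle+n_l,$$

where the $g_l$ span a dense subspace of $H_1$, and the $n_l$ are linearly independent combinations of the $\rho$'s with $\mathbb En_l^2\le1$.

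We now choose $\mu_1>\mu_2>\cdots>0$ by a rapid-scaling argument of the kind used by Erdős and Straus (1953). Once $\mu_1,\dots,\mu_L$ are fixed, there is $\gamma_L>0$ with

$$\Big\|\sum_{l\le L}v_l\sqrt{\mu_l}\,n_l\Big\|_{L^2}\ge\gamma_L\max_{l\le L}|v_l|.$$

We require $\sqrt{\mu_l}\le2^{-l}/(1+\|g_l\|)$, and $\sqrt{\mu_l}\le2^{-l}\gamma_L/L$ for all $L<l$. Define

$$Tg=\sum_l\sqrt{\mu_l}\langle g,g_l\rangle\psi_l,\qquad h_2=\sum_l\sqrt{\mu_l}\,n_l\psi_l,\qquad f_2=\sum_l\sqrt{\mu_l}\,y_l\psi_l.$$

Then (1) holds, and $T$ is one-to-one and of trace class. If $\langle h_2,\sum_lv_l\psi_l\rangle=0$ with $\sum_lv_l^2\le1$, then $\max_{l\le L}|v_l|\le1/L$ for every $L$, so all $v_l$ vanish. Hence the model is regular, and (10) gives (a). By (11), the order $2\to1$ fits at every level.

*Step 5: only one order fits.* Let $(F_1,F_2)$ be either $(f_1,f_2)$ or $(f_1^M,f_2^M)$. Suppose that both orders fit:

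$$F_2=AF_1+e,\quad e\perp\!\!\!\perp F_1,\qquad F_1=BF_2+e',\quad e'\perp\!\!\!\perp F_2.$$

Given $u$, put $v=B^*u$ and $z=\langle e,v\rangle$, and consider $\kappa(\langle e',u\rangle,\langle F_2,v\rangle,z,z)$. Splitting the arguments into functionals of $e'$ and of $F_2$ shows that it is zero. Splitting them into functionals of $F_1$ and of $e$ shows that it is $-\kappa_4(z)$. By (10), $z=0$.

The $\rho$-part of $z$ is $\sum_lv_l\sqrt{\mu_l}\,n_l$, so $v=0$. Thus $B=0$ and $F_1\perp\!\!\!\perp F_2$, which contradicts $\mathbb EX_1Y_1=\mathbb EY_1^2>0$. This proves (b) and (c). □

### 3.5 The Procedure

We state the consequence for $n$ independent, fully observed pairs of curves. The procedure estimates $M$ eigenfunctions for each function and regresses each score vector on the other. It then selects the direction in which the covariate and the residual have the smaller empirical Hilbert–Schmidt independence criterion (HSIC). We use Gaussian kernels with fixed bandwidths, for which the HSIC vanishes exactly under independence (Gretton et al., 2008).

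**Corollary 8** *Consider the model of Theorem 7, or that of Theorem 4 with $S=\{1,2,\dots\}$. For every fixed $M$, with probability one, the procedure returns the wrong order for all large $n$.*

Proof. The sample covariance operators converge almost surely. Since the eigenvalues are distinct, the first $M$ sample eigenfunctions converge up to signs (Hsing and Eubank, 2015), and the signs do not affect the HSIC. The regression matrices then converge as well. Thus, in each direction, the empirical law of the covariate and the residual converges weakly to its population version.

The HSIC is the integral of a bounded continuous function against a fourfold product of this law, so it converges too. Its limit is zero for $2\to1$ and positive for $1\to2$. □

## 4. Multiple Functions

One might try another criterion on the scores. The next theorem shows that no criterion succeeds in the worst case if it discards the eigenvalues.

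**Theorem 9** *For every $p\ge2$, there are random variables $Z_{i,k}$ ($1\le i\le p$, $k\ge1$), orthonormal for each fixed $i$, with the following properties. For a permutation $\pi$ and any orthonormal bases $\{e_{i,k}\}$, put*

$$f_i=\sum_k2^{-k\pi(i)}Z_{i,k}\,e_{i,k}.$$

(a) *These functions form a regular model with trace class operators and non-Gaussian noises. Its order is that of increasing $\pi(i)$, and it is identifiable.*

(b) *Whatever $\pi$ is, $1\to\cdots\to p$ fits at every level. No other order fits when $M\ge p-1$.*

(c) *Any possibly randomized rule that sees only the standardized scores $Z_{i,k}$, even through their exact joint law, finds the order with probability at most $1/p!$ for some $\pi$.*

Proof. For each pair $i<j$, take an independent copy of (3) with $\omega_r=2^{-r}$. Give the normalized $Y_k$ to function $i$ and the normalized $X_k$ to function $j$.

Each function lists its variables in rounds. Round $k$ contains its $k$-th variable from each of its $p-1$ pairs, with the partners in decreasing order. After the first round, each function inserts one further independent uniform variable of variance one. These lists are the $Z_{i,k}$.

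Let $i<j$. Within a round, the pair has place $p-j+1$ in list $i$ and place $p-i$ in list $j$, and $p-j+1\le p-i$. So every level retains at least as many $Y$'s as $X$'s from each pair. It retains at least one of each when $M\ge p-1$. The pairs are independent, and Lemma 3(i) gives (b).

For (a), let $\pi(i)<\pi(j)$ and define

$$\langle T_{j,i}e_{i,k},e_{j,l}\rangle=2^{k\pi(i)-l\pi(j)}\,\mathbb E[Z_{i,k}Z_{j,l}].$$

This entry vanishes unless the two variables come from equal or adjacent rounds, in which case $|k-l|\le2p$. The entries are therefore $O(2^{-l})$ and absolutely summable, so $T_{j,i}$ is of trace class.

Up to scale, the coordinates of $h_j=f_j-\sum_{\pi(i)<\pi(j)}T_{j,i}f_i$ are of three kinds:

- the inserted uniform variable;
- the variables from pairs with later functions;
- the residuals of the variables from pairs with earlier functions.

The noises are thus non-Gaussian, and they are independent by Lemma 3(ii).

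Suppose that $\langle h_j,\sum_lv_le_{j,l}\rangle=0$ with $(v_l)\in\ell^2$. The contribution of each independent group must vanish. This gives $v_l=0$ for coordinates of the first two kinds. For a pair of the third kind, Lemma 3(iii) shows that $\sum_lv_l2^{-l\pi(j)}Z_{j,l}$, taken over that pair, equals $c\sum_kX_k=c\sum_kY_k$ for some $c$. Both $X_k$ and $Y_k$ have standard deviation at least $2^{-k}$ and position at least $k$. Hence $|v_l|\ge|c|$ at all positions of the pair. It follows that $c=0$ and that these $v_l$ vanish. The model is regular.

Any other order puts some $j$ before some $i$ with $\pi(i)<\pi(j)$. Suppose that it fits, and let $B$ be its operator from $f_j$ to $f_i$. Let $k,l$ be the positions of this pair in a common round after the first. The correlation of $Z_{i,k}$ and $Z_{j,l}$ is $\sqrt2/3$, and $Z_{j,l}$ is uncorrelated with all functions other than $f_i,f_j$. Taking covariances with $Z_{j,l}$ gives

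$$\langle Be_{j,l},e_{i,k}\rangle=\frac{\sqrt2}{3}\,2^{l\pi(j)-k\pi(i)}.$$

The right side is unbounded over the rounds, which is a contradiction. This proves (a).

Finally, the input of a rule in (c) does not depend on $\pi$. Its success probabilities under the $p!$ models therefore sum to at most one. □

The bound $1/p!$ is attained by a uniform random guess. It does not apply to rules that use the scales of the functions, such as that of Li and Tan (2026).

## 5. Conclusion

We showed that identifiability of the Func-LiNGAM does not pass to its FPCA truncations. For every compact operator of infinite rank, suitable noises make the wrong order fit exactly at every level, so a residual independence test at the population level gives no warning. Among regular models with compact $T$ and non-Gaussian $Tf_1$, infinite rank is also necessary. Requiring non-Gaussianity in every direction does not remove the problem. For $p$ functions, the standardized scores may contain no information about the order.

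Our reversal results concern a common level $M$ for all functions, and Corollary 8 keeps $M$ fixed. It remains to find natural conditions under which a procedure is consistent when it uses different levels for the covariate and the response, or examines how the regression matrices grow with $M$.
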